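# Estimated Volatilities Can Diversify Better Than the True Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample maximum diversification portfolio multiplies the sample volatilities by the inverse of the sample covariance matrix. Its poor performance has been blamed on the amplification of errors in the volatilities. We ask whether inserting the true volatilities would help. For Gaussian returns, we obtain the exact mean weights and expected out-of-sample variance of the portfolio. We then study markets with non-negative partial correlations, which may be arbitrarily close to singular. With $N$ assets, $T$ observations and $N/T\to c\in(0,1)$, the worst-case gain in the expected squared diversification ratio from using the sample volatility vector instead of the true one converges to $c(1-c)(1-3c+c^2)$. For large $T$, the estimated volatilities therefore win in every such market when $c<(3-\sqrt5)/2$, and this constant is sharp. In markets with pervasive factors and a maximal squared diversification ratio of order $N$, inserting the true volatilities brings no first-order gain to the sample, ridge or Landweber–Fridman portfolio. Combining them with the sample correlations can cause a random loss that does not vanish.

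**Keywords:** maximum diversification; estimation risk; Wishart distribution; total positivity

**JEL Classification:** G11; C13; C58

## 1. Introduction

Diversification has been a central goal of portfolio choice since Markowitz (1952). Choueifaty and Coignard (2008) measure it by the diversification ratio, which is maximized by weights proportional to $\Sigma^{-1}\sigma$. Here $\Sigma$ is the covariance matrix of returns and $\sigma$ is the vector of volatilities. In practice both are estimated from the same sample.

Koné (2021) finds in simulations that the resulting portfolio performs badly in large markets. He attributes this to errors in the volatilities, magnified by a nearly singular sample covariance matrix, and he regularizes the inverse in response. His diagnosis raises a question that does not seem to have been studied: would the portfolio improve if the true volatilities were inserted?

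The existing theory of estimation risk does not settle this. Exact results are given by Reed et al. (1974), Kempf and Memmel (2006), Kan and Zhou (2007) and Bodnar et al. (2022), and high-dimensional limits by El Karoui (2013). In the Gaussian versions of these results, the vector multiplied by $\hat\Sigma^{-1}$ is fixed or independent of $\hat\Sigma$. The linearization of Wuebben (2026) treats errors in the matrix and in the vector as two channels, both amplified by a condition number. Sample volatilities, however, are a nonlinear function of $\hat\Sigma$ itself.

We compute the effect of this dependence. Errors in the volatilities add noise, but they also cancel part of the error in $\hat\Sigma^{-1}$. To leading order, the cancellation is the same in every market. When partial correlations are non-negative, the noise obeys a bound that does not involve the condition number. Comparing the two gives our main finding: in these markets the estimated volatilities are uniformly better up to the sharp threshold $N/T=(3-\sqrt5)/2$.

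It is known in other problems that estimating a known nuisance parameter can reduce asymptotic variance (Pierce 1982; Hirano et al. 2003; Henmi and Eguchi 2004). Those results concern targets of fixed dimension. Here the sign of the effect depends both on the market and on $N/T$.

Section 2 describes the market. Section 3 gives the finite-sample results and Section 4 the asymptotic ones. Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendices.

## 2. The Model

We observe $T$ independent Gaussian vectors of excess returns on $N\ge2$ assets, with a common unknown mean and a positive definite covariance matrix $\Sigma$. Short sales are allowed. Let $\sigma_i=\Sigma_{ii}^{1/2}$, let $C$ be the correlation matrix, and put $Q=C^{-1}$. The diversification ratio and its maximal square are

$$DR(\omega)=\frac{\omega'\sigma}{\sqrt{\omega'\Sigma\omega}},\qquad d=\sigma'\Sigma^{-1}\sigma=\mathbf 1'Q\mathbf 1>1 .$$

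Choueifaty et al. (2013) interpret $DR^2$ as a number of independent risk factors. We write $DR_+=\max(DR,0)$, so that a negative ratio earns no credit when squared.

Let $\hat\Sigma$ be the sample covariance matrix with divisor $T-1$, and let $\hat\sigma_i=\hat\Sigma_{ii}^{1/2}$. We compare

$$\hat\omega=\hat\Sigma^{-1}\hat\sigma\qquad\text{and}\qquad\tilde\omega=\hat\Sigma^{-1}\sigma. \tag{1}$$

The first is the sample-based portfolio of Koné (2021), up to a positive factor that leaves $DR$ unchanged. The second uses the true volatilities. Throughout,

$$n=T-1,\quad \nu=T-2,\quad m=n-N,\quad \gamma=N/\nu,\quad c_*=(3-\sqrt5)/2\approx0.382 .$$

Except in Section 4.2, we assume $N\le T-5$.

## 3. Finite-Sample Properties of the Sample Portfolio

### 3.1. Exact Moments

Let $\zeta=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ be the mean of a $\chi_n$ variable. With $F$ the Gauss hypergeometric function, define

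$$\psi(\rho)=\nu\zeta^2F(-\tfrac12,-\tfrac12;\tfrac n2;\rho^2)-\frac{2\zeta^2}{\nu}F(-\tfrac12,\tfrac12;\tfrac n2;\rho^2),\qquad \varphi(\rho)=\frac{\zeta^2}{\nu^2}F(\tfrac12,\tfrac12;\tfrac n2;\rho^2),$$

$$V=\sum_{i,j}Q_{ij}\psi(C_{ij})-2N(2\nu-N)+(\nu-N)\sum_{i\ne j}C_{ij}\varphi(C_{ij}). \tag{2}$$

**Proposition 1.** *For every $\Sigma$, with $\sigma^{-1}$ the vector of inverse volatilities,*

$$E\hat\omega=\frac{\sqrt n\,\zeta}{m-1}\Big(\Sigma^{-1}\sigma-\frac{\sigma^{-1}}{\nu}\Big),\qquad E[\hat\omega'\Sigma\hat\omega]=\frac{nV}{m(m-1)(m-3)} .$$

**Proof.** See Appendix A.

For weights scaled as in (1), define the long-run ratio $LR(\omega)=E[\omega'\sigma]/\sqrt{E[\omega'\Sigma\omega]}$. It is positive for both portfolios, and the Cauchy–Schwarz inequality gives $E[DR_+^2]\ge LR^2$. Proposition 1 and the inverse Wishart moments (A1) yield

$$LR(\tilde\omega)^2=\frac{m(m-3)}{(m-1)\nu}\,d,\qquad \frac{LR(\hat\omega)^2}{LR(\tilde\omega)^2}=\frac{\nu\zeta^2(d-\gamma)^2}{d\,V}. \tag{3}$$

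**Corollary 1.** *Let $\bar\rho=N^{-2}\sum_{i,j}C_{ij}$ and $\kappa=N^{-1}\sum_{i,j}Q_{ij}C_{ij}^2$. If the smallest eigenvalue of $C$ is bounded away from zero, then*

$$\frac{LR(\hat\omega)^2}{LR(\tilde\omega)^2}=\frac{(d-\gamma)^2}{d\,\{d-2\gamma(2-\gamma)+\gamma^2(1-\gamma)\bar\rho+\gamma\kappa/2+O(1/T)\}}.$$

**Proof.** See Appendix A.

### 3.2. Markets with Non-Negative Partial Correlations

**Assumption A:** $Q_{ij}\le0$ for all $i\ne j$.

For Gaussian returns, this is multivariate total positivity of order two (Karlin and Rinott 1983). Agrawal et al. (2022) advocate it as a model for stock returns. It holds in every one-factor market with non-negative loadings and uncorrelated residuals. It allows the optimum to contain short positions, and it allows $C$ to be arbitrarily close to singular.

**Proposition 2.** *Under Assumption A,*

$$\frac{LR(\hat\omega)^2}{LR(\tilde\omega)^2}>\frac{(d-\gamma)^2}{d\,\{d-1+(1-\gamma)^3\}}. \tag{4}$$

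*In particular, $LR(\hat\omega)>LR(\tilde\omega)$ whenever $N\le c_*(T-2)$. If $N/T\to c\in(c_*,1)$, there are markets satisfying Assumption A in which $LR(\hat\omega)<LR(\tilde\omega)$ for all large $T$.*

**Proof.** See Appendix B.

**Comment on Proposition 2.** Near-singularity need not be harmful. Suppose that Assumption A holds, $N/T\to c<1$ and $d\to1$, which forces all correlations to one. Then (3) and (4) give $E[DR_+(\hat\omega)^2]/d\to1$. With the true volatilities, the limit is only $1-c$ (see Section 4.1).

Assumption A cannot simply be dropped. Place four assets on a cycle, with correlation $\rho$ between neighbors and zero between opposite assets. The matrices $C$ and $(\psi(C_{ij}))$ are circulant. On $(1,-1,1,-1)'$ their eigenvalues are $1-2\rho$ and $\psi(1)-2\psi(\rho)+\psi(0)$. Since $\psi$ is strictly convex, letting $\rho\uparrow1/2$ gives $V\to\infty$ and $d\to2$. Hence $LR(\hat\omega)\to0$ for each $T$.

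## 4. Asymptotic Properties of the Selected Portfolios

### 4.1. The Realized Diversification Ratio

The long-run ratio depends on how the weights are scaled across samples. We now turn to $DR$ itself, which does not. It is classical that $DR(\tilde\omega)^2/d$ has a beta distribution with mean $(T-N+1)/T$, whatever $\Sigma$ is (see Appendix C).

To vary the amount of estimation error, put, for $\tau>0$,

$$\omega_\tau=\hat\Sigma^{-1}\{\sigma+\tau(\hat\sigma-\sigma)\},\qquad G_\tau(\Sigma)=E[DR_+(\omega_\tau)^2]-E[DR(\tilde\omega)^2].$$

Thus $G_1$ is the gain from using the estimated volatilities.

**Proposition 3.** *Fix $\tau>0$ and $c_0\in(0,1)$, and let $\Sigma$ range over the matrices satisfying Assumption A.*

*(i) There are $M$ and $T_0$, depending only on $\tau$ and $c_0$, such that for $T\ge T_0$ and $2\le N\le c_0T$,*

$$G_\tau(\Sigma)\ge\gamma(1-\gamma)\Big\{2\tau(1-\gamma)\Big(1-\frac1N\Big)-\tau^2\Big(1+\gamma-\gamma^2-\frac1{2N}\Big)\Big\}-\frac{M\gamma}{\sqrt T}.$$

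*(ii) If $c_0<c_*$, then for all large $T$ we have $G_1(\Sigma)>0$ for every $2\le N\le c_0T$ and every such $\Sigma$.*

*(iii) If $N/T\to c\in(0,1)$, then*

$$\inf_\Sigma G_\tau(\Sigma)\to c(1-c)\{2\tau(1-c)-\tau^2(1+c-c^2)\}.$$

*In particular, $\inf_\Sigma G_1(\Sigma)\to c(1-c)(1-3c+c^2)$.*

**Proof.** See Appendix C.

**Comment on Proposition 3.** The last polynomial changes sign at $c_*$ and exceeds $-0.13$ on $(0,1)$. Under Assumption A, estimating the volatilities therefore costs asymptotically less than $0.13$ of one independent risk factor, however ill-conditioned the market is. By contrast, the use of $\hat\Sigma^{-1}$ costs about $cd$ factors. Moreover, for every $c\in(0,1)$ the limit in (iii) is positive at $\tau=(1-c)/(1+c-c^2)$. An investor who knows $\sigma$ thus gains by keeping part of the estimation error.

### 4.2. Regularized Portfolios in Factor Markets

The true volatilities can also be combined with the sample correlation matrix $\hat C$, giving $\check\Sigma=\operatorname{diag}(\sigma)\hat C\operatorname{diag}(\sigma)$. For a regularized inverse $f_T(\cdot)$, we compare

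$$\hat\omega_f=f_T(\hat\Sigma)\hat\sigma,\qquad\tilde\omega_f=f_T(\hat\Sigma)\sigma,\qquad\check\omega_f=f_T(\check\Sigma)\sigma .$$

**Assumption B:** $N/T\to c\in(0,\infty)$ and $\Sigma=BB'+\Psi$, where $B$ has a fixed number of columns and has rows $b_i'$. The eigenvalues of $\Psi$ and of $B'B/N$ stay in a compact subset of $(0,\infty)$, and $\liminf d/N>0$.

**Assumption C:** There is a continuous $f:[0,\infty)\to(0,\infty)$ with $\lambda f(\lambda)\le1$ such that, on the spectra of $\hat\Sigma$ and $\check\Sigma$, we have $0\le\lambda f_T(\lambda)\le1$ and $\sup|f_T-f|\to_p0$.

Assumption C covers three cases:

- The ridge, with a penalty converging in probability to $\alpha>0$. Here $f(\lambda)=1/(\lambda+\alpha)$.
- Landweber–Fridman, with step size at most the reciprocal of the largest eigenvalue of either matrix, and step size times number of iterations converging to $t>0$. Here $f(\lambda)=(1-e^{-t\lambda})/\lambda$.
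- The unregularized inverse when $c<1$. Here $f(\lambda)=1/\max(\lambda,\epsilon)$ for a small $\epsilon$.

It does not cover the spectral cut-off, whose filter is discontinuous.

**Proposition 4.** *Under Assumptions B and C,*

$$\frac{DR(\tilde\omega_f)}{DR(\hat\omega_f)}\to_p1,\qquad\frac{DR(\check\omega_f)}{DR(\hat\omega_f)}=\frac1{\sqrt{1+\Xi}}+o_p(1),\qquad \Xi=\frac{\big\|\sum_i\hat\omega_{f,i}(\hat\sigma_i/\sigma_i-1)\,b_i\big\|^2}{\hat\omega_f'\Sigma\hat\omega_f}.$$

*Suppose further that $\Sigma=bb'+I$, where the loadings lie in a fixed compact subset of $(0,\infty)$ and their empirical distribution has a non-degenerate limit. Then $\Xi$ converges in distribution to $\Lambda\chi_1^2$, where $\Lambda>0$ is given in (D1).*

**Proof.** See Appendix D.

**Comment on Proposition 4.** The portfolio $\hat\omega_f$ hedges the factors almost perfectly. Replacing the sample volatilities inside $\hat\Sigma$ rescales each estimated loading by $1+O_p(T^{-1/2})$. These rescalings move together across assets, so their sum can restore a factor risk of the same order as the idiosyncratic risk.

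## 5. Numerical Illustration

Suppose that all correlations equal $\rho\in(0,1)$ and $N/T\to c\in(0,1)$. Then $d\to1/\rho$, $\bar\rho\to\rho$ and $\kappa\to1+\rho$. Corollary 1 gives

$$\frac{LR(\hat\omega)^2}{d}\to\frac{(1-c)(1-c\rho)^2}{(1-c)(1-c\rho)^2+c(1-\rho)(1-\rho/2)}.$$

Table 1 evaluates this formula. The gain can be substantial when correlations are high, and it turns into a loss as $c$ approaches one.

**Table 1.** Limit of $LR^2/d$ in the equicorrelated market.

| Volatilities | $c=0.25$ | $c=0.50$ | $c=0.75$ | $c=0.90$ |
|---|---|---|---|---|
| True, any $\rho$ | 0.750 | 0.500 | 0.250 | 0.100 |
| Estimated, $\rho=0.2$ | 0.790 | 0.529 | 0.251 | 0.094 |
| Estimated, $\rho=0.5$ | 0.860 | 0.600 | 0.258 | 0.082 |
| Estimated, $\rho=0.8$ | 0.941 | 0.750 | 0.308 | 0.068 |

## 6. Conclusions

Errors in the sample volatilities partly offset errors in the inverse sample covariance matrix. For Gaussian returns with non-negative partial correlations, the offset outweighs the added noise up to the sharp threshold $N/T=(3-\sqrt5)/2$. In the factor markets of Section 4.2, neither way of inserting the true volatilities gives a first-order gain, and one can give a first-order loss.

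These results compare plug-in rules and do not identify the best possible use of known volatilities. Non-Gaussian returns and the spectral cut-off remain open.

## Appendix A. Proofs of Proposition 1 and Corollary 1

In Appendices A–C we rescale the assets so that $\sigma=\mathbf 1$ and $\Sigma=C$. This changes neither $\omega'\sigma$ nor $\omega'\Sigma\omega$ for the portfolios considered there. Let $u_i$ and $q_i$ be the columns of $C^{1/2}$ and $C^{-1/2}$, and put $\theta=\sum_iq_i$. Then

$$u_i'u_j=C_{ij},\quad q_i'q_j=Q_{ij},\quad u_i'q_j=1\{i=j\},\quad u_i'\theta=1,\quad\|\theta\|^2=d .$$

Write $n\hat\Sigma=C^{1/2}SC^{1/2}$, where $S=ZZ'$ and $Z$ is an $N\times n$ standard Gaussian matrix. Put $s_i=\|Z'u_i\|=\sqrt n\,\hat\sigma_i$. Then $C^{1/2}\hat\omega=\sqrt n\,S^{-1}\sum_is_iq_i$.

Each $s_i$ is a $\chi_n$ variable, so

$$Es_i^{-1}=\frac\zeta\nu,\qquad Es_i^{-3}=\frac{\zeta}{\nu(n-3)},\qquad\nu<\zeta^2<n,\qquad\zeta^2=\nu+\tfrac12+O(1/n).$$

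The Laguerre expansion of Kibble (1941) gives, for $a,b\in\{-1,1\}$,

$$E[s_i^as_j^b]=Es_i^a\,Es_j^b\;F(-\tfrac a2,-\tfrac b2;\tfrac n2;C_{ij}^2).$$

Hence $\psi(C_{ij})=E[\nu s_is_j-2s_i/s_j]$ and $\varphi(C_{ij})=E[1/(s_is_j)]$, including when $i=j$.

Put $m_3=m(m-1)(m-3)$. A Wishart matrix $S$ with $n$ degrees of freedom and scale $A^{-1}$ satisfies (von Rosen 1988)

$$ES^{-1}=\frac A{m-1},\qquad ES^{-2}=\frac{(m-1)A^2+(\operatorname{tr}A)A}{m_3}. \tag{A1}$$

The following identities are of the type introduced by Haff (1979). Write $t_i=s_i^2$ and $L_i=-2\,\partial/\partial t_i$.

**Lemma A1.** *We have $(m-1)E[s_iS^{-1}q_i]=\zeta(q_i-u_i/\nu)$. If $g$ is a linear combination of $1,s_i,s_j,s_is_j$, then*

$$m_3E[g\,q_i'S^{-2}q_j]=\begin{cases}E[\{Q_{ij}(\nu+L_i+L_j)+(m-1)C_{ij}L_iL_j\}g],&i\ne j,\\[2pt] E[\{Q_{ii}(\nu+L_i)+(2\nu-N)L_i+mL_i^2\}g],&i=j.\end{cases}$$

*Proof.* First take $g=\exp(-\sum_kx_kt_k/2)$, where $x_k\ge0$ and $x_k=0$ for $k\notin\{i,j\}$. Then $L_kg=x_kg$. Reweighting the law of $S$ by $g/Eg$ gives the Wishart law with $A=I+\sum_kx_ku_ku_k'$. Here $Aq_i=q_i+x_iu_i$ and $\operatorname{tr}A=N+\sum_kx_k$. Substitution in (A1) proves the displayed formula for this $g$. It also gives

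$$(m-1)E[gS^{-1}q_i]=E[g]\,q_i+E[L_ig]\,u_i.$$

By linearity, these identities hold for $1-e^{-xt_i/2}$ and for products of two such factors. Now integrate, using

$$s_i=(2\pi)^{-1/2}\int_0^\infty(1-e^{-xt_i/2})\,x^{-3/2}\,dx .$$

This gives the cases $g=s_i$, $g=s_j$ and, for $i\ne j$, $g=s_is_j$.

Fubini's theorem applies on the right because each derivative has constant sign and an integrable integral. It applies on the left because $E[(1+\operatorname{tr}S)\operatorname{tr}S^{-2}]<\infty$ for $m\ge4$. The remaining case $g=t_i$ follows from $2(1-e^{-xt_i/2})/x\uparrow t_i$ as $x\downarrow0$. ∎

Summing the first identity over $i$ gives $E\hat\omega$. For $i\ne j$ we have $L_i(s_is_j)=-s_j/s_i$ and $L_iL_j(s_is_j)=1/(s_is_j)$, while $L_it_i=-2$. Summing the second identity with $g=s_is_j$ over $i,j$ therefore gives $V$. This proves Proposition 1. ∎

For Corollary 1, expand $\psi(\rho)/(\nu\zeta^2)=\sum_{k\ge0}a_k\rho^{2k}$. All coefficients are positive, with $a_0=1-2/\nu^2$ and $a_1=1/(2n)+O(n^{-3})$. Their sum is $(\nu n-2)/(\nu\zeta^2)=1+1/(2n)+O(n^{-2})$. Hence $\sum_{k\ge2}a_k=O(n^{-2})$.

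By the Schur product theorem, $0\le\sum_{i,j}Q_{ij}C_{ij}^{2k}\le N\|Q\|$ for every $k\ge0$. Also, $\varphi=(1+O(1/n))/\nu$ uniformly. Substituting in (2) and (3) completes the proof. ∎

## Appendix B. Proof of Proposition 2

The functions $\psi$ and $\varphi$ are power series in $\rho^2$ with positive coefficients. So $\psi$ is convex on $[-1,1]$ and $0<\varphi\le\varphi(1)$. Gauss's formula for $F$ at $1$ gives

$$\psi(1)=\nu n-2,\qquad\psi'(1)=\nu+\frac2{n-2},\qquad\varphi(1)=\frac1{n-2}.$$

The difference between $\psi$ and its tangent at $1$ is non-negative and vanishes at $1$. Moreover, $Q_{ij}\le0$ off the diagonal, $\sum_{i,j} Q_{ij}=d$ and $\sum_{i,j} Q_{ij}C_{ij}=N$. Therefore

$$\sum_{i,j}Q_{ij}\psi(C_{ij})\le\{\psi(1)-\psi'(1)\}d+\psi'(1)N, \tag{B1}$$

$$\sum_{i\ne j}|Q_{ij}|(1-C_{ij})=N-d. \tag{B2}$$

We also have

$$(\nu-N)\sum_{i\ne j}C_{ij}\varphi(C_{ij})\le(\nu-N)\frac{N(N-1)}{\nu-1}\le\nu^2\gamma^2(1-\gamma). \tag{B3}$$

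The right side of (B1) equals $\nu^2d+\nu N-2d+2(N-d)/(n-2)$, which is less than $\nu^2(d+\gamma)$. Thus

$$V<\nu^2\{d+\gamma-2\gamma(2-\gamma)+\gamma^2(1-\gamma)\}=\nu^2\{d-1+(1-\gamma)^3\}.$$

Together with (3) and $\zeta^2>\nu$, this proves (4). On the right of (4), the numerator minus the denominator is $d\gamma(1-3\gamma+\gamma^2)+\gamma^2$. This is positive when $\gamma\le c_*$.

**The extremal markets.** Let $N/T\to c\in(0,1)$ and $k=\lfloor\sqrt N\rfloor$. Give the first $N-k$ assets a common correlation $\rho\in[1/2,1)$. Let each of the last $k$ assets be independent of all others. Assumption A holds, and $k\le d\le k+2$.

By (B2), the slack in (B1) is at most

$$N\,\frac{\psi(\rho)-\psi(1)+\psi'(1)(1-\rho)}{1-\rho},$$

which tends to zero as $\rho\uparrow1$ for fixed $N$ and $T$. Choose $\rho=\rho_T$ so that this slack is at most one and $\rho\varphi(\rho)\ge(1-1/N)\varphi(1)$. Then the total slack in (B3) is $o(\nu^2)$.

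Consequently, $V=\nu^2\{d-1+(1-\gamma)^3+o(1)\}$. Since $d\to\infty$ and $d/n\to0$,

$$\nu\zeta^2(d-\gamma)^2/d-V=\nu^2\{c(1-3c+c^2)+o(1)\}.$$

For $c>c_*$ this is eventually negative, and (3) gives the last claim. ∎

## Appendix C. Proof of Proposition 3

Implied constants depend only on $c_0$ and $\tau$, and $T$ is large. Put

$$W=S/n,\qquad e=\theta/\sqrt d,\qquad\delta=\sum_i(s_i/\zeta-1)\,q_i .$$

Proposition A.3 of Halko et al. (2011) implies $P(\|W^{-1}\|>x^2)\le\{3n/((m+1)x)\}^{m+1}$. Every fixed moment of $\|W^{-1}\|$ is therefore $O(1)$.

Take an orthonormal basis starting with $e$, and regress the first row of $Z$ on the others. Standard Wishart theory (Muirhead 1982, Section 3.2) gives $W^{-1}e=(1,-\beta')'/w$. Here $nw\sim\chi^2_{m+1}$ is independent of $\beta$, and

$$Y=(1+\|\beta\|^2)^{-1}\sim\operatorname{Beta}\Big(\frac{m+2}2,\frac{N-1}2\Big).$$

In particular, $DR(\tilde\omega)^2=dY$. Define

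$$\ell=\frac{e'W^{-1}e}{e'W^{-2}e}=wY,\qquad p=\ell W^{-1}(e-\ell W^{-1}e).$$

Then $\ell=(1-\gamma)^2+O(n^{-1/2})$ in every fixed moment, and

$$p'e=0,\qquad p'We=wY(1-Y),\qquad\|p\|\le\ell\,\|W^{-1}\|\sqrt{1-Y}. \tag{C1}$$

**Step 1: A quadratic lower bound.** The vector $C^{1/2}\omega_\tau$ is a positive multiple of $y=\tilde y+z$, where $\tilde y=W^{-1}\theta$, $z=\tau'W^{-1}\delta$, and $\tau'=\tau+O(1/n)$ is deterministic. Since $(\theta'y)_+^2/\|y\|^2\ge2\ell\theta'y-\ell^2\|y\|^2$,

$$DR_+(\omega_\tau)^2\ge DR(\tilde\omega)^2+2\tau'\sqrt d\,p'\delta-\tau'^2\ell^2\|W^{-1}\delta\|^2. \tag{C2}$$

**Step 2: The linear term.** Write $u_i=e/\sqrt d+v_i$. The vectors $v_i$ are orthogonal to $e$ and have the same norm $r=\sqrt{1-1/d}>0$.

The vector $p$ is equivariant under orthogonal maps fixing $e$. Hence $E[s_ip]=av_i$, with the same scalar $a$ for every $i$. Since $p'\theta=0$ and $\sum_iq_i'v_i=N-1$, we obtain $E[p'\delta]=(N-1)a/\zeta$.

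Fix a unit vector $v\perp e$ and put $s_\pm=\|Z'(rv\pm e/\sqrt d)\|$. The reflection $I-2ee'$ changes the sign of $p$ and exchanges $s_+$ and $s_-$. Thus $ar=E[v'p\,(s_+-s_-)]/2$. Since $s_+^2-s_-^2=4nr\,v'We/\sqrt d$,

$$\sqrt d\,E[p'\delta]=(N-1)E[(v'p)(v'We)\Theta],\qquad\Theta=\frac{2n}{\zeta(s_++s_-)}.$$

The variable $\Theta$ lies between $n/(\zeta s_+)$ and $n/(\zeta s_-)$, so $E(\Theta-1)^2=O(1/n)$. Also, $E(v'We)^4=O(n^{-2})$. By (C1), $E\|p\|^4=O(\gamma^2)$, and spherical symmetry in $e^\perp$ gives $E(v'p)^4=O(n^{-2})$.

By Hölder's inequality, replacing $\Theta$ by one causes an error $O(\gamma/\sqrt n)$. By symmetry and (C1),

$$(N-1)E[(v'p)(v'We)]=E[p'We]=\frac{(m+1)(m+2)(N-1)}{n(n+1)(n+3)}.$$

Therefore, in every market,

$$\sqrt d\,E[p'\delta]=\gamma(1-\gamma)^2(1-1/N)+O(\gamma/\sqrt n). \tag{C3}$$

**Step 3: The quadratic term.** Apply Lemma A1 with $g=(s_i-\zeta)(s_j-\zeta)$ and sum over $i,j$:

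$$\frac{m_3\zeta^2}{n^2}E\|W^{-1}\delta\|^2=\sum_{i,j}Q_{ij}\{\psi(C_{ij})-\psi(0)\}+(\nu-N)\sum_{i\ne j}C_{ij}\varphi(C_{ij})+N\epsilon_n, \tag{C4}$$

where

$$\epsilon_n=2(2\nu-N)\Big(\frac{\zeta^2}\nu-1\Big)+\frac{2m\zeta^2}{\nu(n-3)}=O(1).$$

The number $\psi(1)-\psi'(1)-\psi(0)=-\nu/2+O(1)$ is negative, and $d\ge1$. So (B1) and (B3) give

$$E\|W^{-1}\delta\|^2\le\frac{\gamma}{(1-\gamma)^3}\Big\{1+\gamma-\gamma^2-\frac1{2N}+O(1/n)\Big\}. \tag{C5}$$

To handle the factor $\ell^2$ we need a fourth moment. For a centered Lipschitz vector function of a standard Gaussian vector, Pisier's (1986) inequality gives $E\|\delta\|^4\le3(\pi/2)^4E\|\nabla\delta\|_{HS}^4$. Differentiating with respect to $Z$ gives $\langle\nabla s_i,\nabla s_j\rangle=C_{ij}\hat C_{ij}$. Hence

$$\zeta^2\|\nabla\delta\|_{HS}^2=\sum_{i,j}Q_{ij}C_{ij}\hat C_{ij}\le N+\sum_{i\ne j}|Q_{ij}|(1-\hat C_{ij}).$$

Now $1-\hat C_{ij}\le2\|Z'(u_i-u_j)\|^2/s_i^2$, whose $L^2$ norm is $O(1-C_{ij})$. Minkowski's inequality and (B2) yield

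$$E\|\delta\|^4=O(\gamma^2). \tag{C6}$$

Hölder's inequality then gives

$$E[\ell^2\|W^{-1}\delta\|^2]=(1-\gamma)^4E\|W^{-1}\delta\|^2+O(\gamma/\sqrt n).$$

Combining this with (C2), (C3) and (C5) proves (i).

For $\tau=1$, the expression in braces in (i) is at least $1-3\gamma+\gamma^2-3/(2N)$. This is at least $1/10$ when $\gamma\le1/20$. Otherwise $N>\nu/20$, and it is at least $1-3c_0+c_0^2-O(1/T)$. This proves (ii).

**Step 4: Sharpness.** Part (i) gives the lower bound in (iii). For the upper bound, use the extremal markets of Appendix B. There (B1) and (B3) have slack $o(\nu^2)$, and $d=o(n)$. So (C4) gives equality in (C5) up to $o(1)$.

It remains to show that the slack in (C2) has mean tending to zero. This slack is at most

$$J=\frac{\langle\theta-\ell y,y\rangle^2}{\|y\|^2}=\frac{\{\tau'\sqrt d\,e'(W^{-1}-2\ell W^{-2})\delta-\ell\|z\|^2\}^2}{\|y\|^2}.$$

We have $\|y\|\ge\sqrt d/w-\|z\|$, $\|z\|=O_p(1)$ and $d\to\infty$. Thus $J\to_p0$ provided $e'W^{-j}\delta\to_p0$ for $j=1,2$.

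Split $\delta=\delta_1+\delta_2$ according to the two blocks of assets. Then $E\|\delta_2\|^2\le k/\nu\to0$. Also, $e$ is within $O(k^{-1/2})$ of a deterministic unit vector $e_2$ supported on the second block. Rotating the last $k$ rows of $Z$ leaves $\delta_1$ unchanged. Hence

$$E(e_2'W^{-j}\delta_1)^2\le k^{-1}E\|W^{-j}\delta_1\|^2\to0,$$

and $J\to_p0$.

Finally, $\theta-\ell\tilde y$ is orthogonal to $\tilde y$ and has norm at most $\sqrt d$. Therefore

$$\sqrt J\le\sqrt d\,\Big\|\frac y{\|y\|}-\frac{\tilde y}{\|\tilde y\|}\Big\|+\ell\|z\|\le3w\|z\|.$$

By (C6), $J$ is bounded in $L^{3/2}$. So $EJ\to0$, which proves (iii). ∎

## Appendix D. Proof of Proposition 4

Represent $n\hat\Sigma$ as $XX'$ with $X=BZ_1+\Psi^{1/2}Z_2$, where $Z_1$ and $Z_2$ are independent standard Gaussian matrices with $n$ columns. Regression on $Z_1$ gives

$$\hat\Sigma=\hat B\Phi\hat B'+R,\qquad\Phi=Z_1Z_1'/n,\qquad\hat B=B+H,\qquad H=\Psi^{1/2}Z_2Z_1'(Z_1Z_1')^{-1}.$$

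The residual matrix $R$ is Wishart and independent of $(Z_1,H)$. Its norm is below a fixed constant with probability tending to one. We have $\Phi\to_pI$ and $\|H\|=O_p(1)$. Also, $H'x=O_p(\|x\|/\sqrt n)$ whenever $x$ is a function of $R$.

Put $\Delta=\operatorname{diag}(\hat\sigma_i/\sigma_i)$, so that $\check\Sigma=\Delta^{-1}\hat\Sigma\Delta^{-1}$. Chi-square tail and moment bounds give

$$\|\Delta-I\|\to_p0,\qquad\|\hat\sigma-\sigma\|=O_p(1),\qquad\|(\Delta-I)B\|=O_p(1).$$

**Step 1: The weights.** Let $P$ project onto the orthogonal complement of the columns of $B$. Put $A=(R+I)^{-1}$ and $\omega^0=f(PRP)P\sigma$. The Woodbury formula gives, in operator norm,

$$(\hat\Sigma+I)^{-1}=A-AB(B'AB)^{-1}B'A+o_p(1)=P(PRP+I)^{-1}P+o_p(1).$$

The same approximation holds for $(\check\Sigma+I)^{-1}=\Delta(\hat\Sigma+\Delta^2)^{-1}\Delta$. By the Weierstrass theorem, $f$ is a uniform limit of polynomials in $1/(1+\lambda)$ with no constant term. Hence all three portfolios equal $\omega^0+o_p(\sqrt N)$ in Euclidean norm.

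Write $\sigma=P\sigma+Bx$, where $\|x\|=O(1)$. Since $B'\Sigma^{-1}B\le I$, we have $d\le2\|\Psi^{-1}\|\|P\sigma\|^2+O(1)$. Thus $\|P\sigma\|^2$ has exact order $N$. Because $f$ is positive and continuous, $\sigma'\omega^0$ and $\omega^{0\prime}\Psi\omega^0$ also have exact order $N$ in probability.

**Step 2: The factor exposures.** Suppose that $x=\omega^0+o_p(\sqrt N)$ and $\|\hat\Sigma x\|=O_p(\sqrt N)$. Then $\hat B\Phi\hat B'x=\hat\Sigma x-Rx=O_p(\sqrt N)$. The singular values of $\hat B$ have order $\sqrt N$, so $\hat B'x=O_p(1)$. Also, $H'x=H'\omega^0+o_p(\sqrt N)=o_p(\sqrt N)$. Therefore $B'x=o_p(\sqrt N)$.

Since $0\le\lambda f_T\le1$, this applies to $\hat\omega_f$, to $\tilde\omega_f$ and to $x=\Delta^{-1}\check\omega_f$. For the last choice,

$$B'\check\omega_f=B'(\Delta-I)x+B'x=B'(\Delta-I)\hat\omega_f+o_p(\sqrt N).$$

The two ratio statements follow from $\omega'\Sigma\omega=\omega'\Psi\omega+\|B'\omega\|^2$.

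**Step 3: The one-factor limit.** Let $\Sigma=bb'+I$. Up to a vector of norm $o_p(1)$,

$$\frac{\hat\sigma_i}{\sigma_i}-1=\frac{b_i^2(\Phi-1)+2\Phi b_iH_i+(R_{ii}-1)}{2\sigma_i^2}.$$

Multiply by $b_i\omega^0_i$ and sum. The middle term contributes $O_p(1)$ by independence. For the last term, put $x_i=b_i(R_{ii}-1)/\sigma_i^2$, so that $\|x\|=O_p(1)$. We claim that $x'\omega^0=o_p(\sqrt N)$.

By uniform approximation, it suffices to prove the claim for polynomial $f$. Then $\omega^0$ is a finite combination, with $O_p(1)$ coefficients, of vectors $R^jv$ with $v\in\{\sigma,b\}$. Write

$$x'R^jv=\sum_{i\ne l}x_i(R^j)_{il}v_l+\sum_ix_iv_i(R^j)_{ii}.$$

Conjugating $R$ by a diagonal matrix of independent random signs preserves its law and preserves $x$. Over these signs, the first sum has mean zero and variance at most $2\|v\|_\infty^2\|R\|^{2j}\|x\|^2$. It is therefore $O_p(1)$.

Orthogonal invariance gives $\sum_i\{(R^j)_{ii}-N^{-1}\operatorname{tr}R^j\}^2=O_p(1)$. Also, $\sum_ix_iv_i=O_p(1)$, because the $R_{ii}$ are independent with mean $1-1/n$ and variance $O(1/n)$. So the second sum is $O_p(1)$, and the claim follows.

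With $a_i=b_i^3/\sigma_i^2$, we have shown that

$$b'(\Delta-I)\hat\omega_f=\tfrac12(\Phi-1)\,a'\omega^0+o_p(\sqrt N).$$

Let $\mu_j$ be the integral of $f^j$ against the Marchenko–Pastur (1967) law with ratio $c$. Orthogonal invariance of $PRP$ on the range of $P$ gives

$$a'\omega^0=\mu_1a'P\sigma+o_p(N),\qquad\|\omega^0\|^2=\mu_2\|P\sigma\|^2+o_p(N).$$

Since $n(\Phi-1)^2$ converges in distribution to $2\chi_1^2$, the stated limit holds with

$$\Lambda=\frac{c\,\mu_1^2}{2\mu_2}\,\lim\frac{(a'P\sigma)^2}{N\|P\sigma\|^2}. \tag{D1}$$

Finally, $a'P\sigma/\|b\|^2$ is the covariance of $b_i^2/(1+b_i^2)$ and $\sqrt{1+b_i^2}/b_i$ under weights proportional to $b_i^2$. The first function is strictly increasing and the second is strictly decreasing. The limiting covariance is therefore negative, and $\Lambda>0$. ∎
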